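# A Short Proof of Fast Rates for Maximum Entropy Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiapkin et al. (2023) proved that a policy with $\varepsilon$-maximal *trajectory entropy* in an unknown Markov decision process can be learned from $\widetilde{\mathcal O}(H^8S^4A/\varepsilon)$ episodes, for $S$ states, $A$ actions and horizon $H$. We give a short, self-contained proof of this fast rate, with the smaller bound $\widetilde{\mathcal O}(H^3S^2A/\varepsilon)$. The proof works with laws of whole trajectories. One Cauchy–Schwarz inequality bounds the loss from planning in a wrong model by a squared Hellinger distance. One application of the chain rule shows how to make that distance small. The same argument gives the same bound for *visitation entropy*, where a rate in $1/\varepsilon$ had been conjectured.

## 1 Introduction

An agent that receives no reward can still aim to make its behavior as diverse as possible. Maximum entropy exploration (Hazan et al., 2019) measures this diversity by an entropy and asks how many episodes are needed to find an $\varepsilon$-optimal policy. For a linear objective the answer scales as $1/\varepsilon^2$. Tiapkin et al. (2023) discovered that the curvature of the entropy allows $1/\varepsilon$. This paper gives a simpler proof of their result.

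**Trajectory entropy.** Their fast-rate result, Theorem 4.2, concerns maximum trajectory entropy exploration (MTEE). It states that the algorithm RF-Explore-Ent succeeds with $\widetilde{\mathcal O}(H^8S^4A/\varepsilon)$ episodes. The proof bounds the loss by squared errors of soft $Q$-functions and propagates these errors through the Bellman equations. It also needs deviation bounds for entropies and for value functions. Exploration is delegated to Jin et al. (2020), whose guarantee rests on the regret analysis of EULER (Zanette & Brunskill, 2019).

**Visitation entropy.** For maximum visitation entropy exploration (MVEE), Tiapkin et al. (2023, Theorems 3.2 and 5.1) analyze a prediction game and obtain rates in $1/\varepsilon^2$. They conjecture the rate $\widetilde{\mathcal O}(\mathrm{poly}(H,S,A)/\varepsilon)$. We know of no earlier proof of this upper bound.

**Regularized MDPs.** The closest later proofs concern KL-regularized Markov decision processes (MDPs). Tiapkin et al. (2024) and Zhao et al. (2025) obtain fast rates by optimism, without EULER. Their arguments use bonuses, optimistic $Q$-functions, a quadratic bound for the soft-max, and propagation of the $Q$-errors across steps. Liu (2026) finds the sharp rate of the plug-in policy by a variance analysis, but assumes a generative model. In these works the rewards are known or observed. In MTEE they are the unknown entropies of the transitions.

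The contributions are as follows.

- We prove the rate $\widetilde{\mathcal O}(H^3S^2A/\varepsilon)$ for MTEE and MVEE at once (Theorem 3.2). Up to logarithms, it is at least as good as each of the four rates of Tiapkin et al. (2023) in Table 1, over the whole nontrivial range $\varepsilon\le H\log(SA)$.
- The complete proof is Section 3.1 with Appendices A and B. It uses no soft $Q$-functions, no induction on value errors, no entropy or variance estimates, and no earlier sample-complexity or regret theorem.
- Two optional appendices recover the guarantee for the original algorithm RF-Explore-Ent and the extension to general regularizers.

| Algorithm | Setting | Sample complexity, up to logarithms |
|---|---|---|
| EntGame (Tiapkin et al., 2023) | MVEE | $H^4S^2A/\varepsilon^2+HSA/\varepsilon$ |
| RegEntGame (Tiapkin et al., 2023) | MVEE | $H^2SA/\varepsilon^2+H^8S^4A/\varepsilon$ |
| UCBVI-Ent (Tiapkin et al., 2023) | MTEE | $H^3SA/\varepsilon^2+H^3S^2A/\varepsilon$ |
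| RF-Explore-Ent (Tiapkin et al., 2023) | MTEE | $H^8S^4A/\varepsilon$ |
| UCBVI-Ent+ (Tiapkin et al., 2024) | KL-regularized MDP | $H^5S^2A/(\lambda\varepsilon)$ |
| **RF-Exit-Ent (this paper)** | **MTEE and MVEE** | $H^3S^2A/\varepsilon$ |

*Table 1. Number of episodes. Here $\lambda$ is the regularization parameter.*

## 2 Setting

The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state $s_1$, and unknown transitions $p_h(s'|s,a)$. Policies may be randomized and may depend on the history.

**Trajectory distribution.** For a trajectory $m=(s_1,a_1,\dots,s_H,a_H)$, put
$$\pi(m)=\prod_{h\le H}\pi_h(a_h|s_1,a_1,\dots,s_h),\qquad p(m)=\prod_{h<H}p_h(s_{h+1}|s_h,a_h).$$
The law of the trajectory is the product $q^\pi(m)=\pi(m)p(m)$. Its marginal on $(s_h,a_h)$ is the visitation distribution $d_h^\pi$. Policies can be mixed, so the set of laws $q^\pi$ is convex. To count a last transition to $s_{H+1}$, replace $h<H$ by $h\le H$ throughout; the proofs are unchanged.

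**Counts and empirical model.** Let $n_h(s,a)$ and $n_h(s'|s,a)$ count the observed visits and transitions. The empirical model is $\hat p_h(s'|s,a)=n_h(s'|s,a)/n_h(s,a)$, taken uniform when $n_h(s,a)=0$. We write $\hat q^\pi$ and $\hat d^\pi_h$ for the distributions in the model $\hat p$.

**Additional notation.** For nonnegative vectors $x,y$, define the entropy, the Kullback–Leibler divergence and the squared Hellinger distance by
$$\mathcal H(x)=\sum_i x_i\log\frac1{x_i},\qquad \mathrm{KL}(x,y)=\sum_i\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big),\qquad D(x,y)=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2 .$$

**Standard facts.** We use finite-horizon dynamic programming, the chain rule for $\mathrm{KL}$, and the data-processing inequality for $\mathrm{KL}$ and $D$. We also use the method of types (Cover & Thomas, 2006, Theorem 11.2.1): the empirical law $\hat\nu_n$ of $n$ independent draws from a law $\nu$ on $S$ points satisfies
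$$\mathbb P\big(n\,\mathrm{KL}(\hat\nu_n,\nu)>\beta\big)\le(n+1)^Se^{-\beta}.\tag{1}$$

## 3 Trajectory and Visitation Entropy

**Objectives.** Both problems ask to maximize $\mathcal H(x^\pi)$, where
$$x^\pi=q^\pi\quad\text{for MTEE},\qquad x^\pi=(d_1^\pi,\dots,d_H^\pi)\quad\text{for MVEE}.$$
Each has a Markovian maximizer $\pi^\star$. For MTEE this follows from dynamic programming. For MVEE it holds because every policy has the same visitation distributions as some Markovian policy. Define $\mathrm{gap}(\pi)=\mathcal H(x^{\pi^\star})-\mathcal H(x^\pi)$.

**Definition 3.1.** An algorithm is $(\varepsilon,\delta)$-PAC if its output $\hat\pi$ satisfies $\mathrm{gap}(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$.

**Exploration phase.** The agent pretends that every state-action pair has also produced $n_0$ transitions to an absorbing *exit*. It plays the policy most likely to exit in the resulting empirical model. This is the optimistic initial model of Szita & Lőrincz (2008), a soft form of R-max (Brafman & Tennenholtz, 2002), run without rewards. The exit probabilities decay like the $1/n$ bonuses of Ménard et al. (2021), who already interpreted such bonuses as controlling a divergence between trajectory laws.

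**Planning phase.** The agent discards the exit and maximizes the entropy in the empirical model.

> **Algorithm 1: RF-Exit-Ent**
>
> **Input:** number of episodes $T$ and confidence $\delta$. Set $L=\log(3HSAT/\delta)$ and $n_0=8SL$.
>
> For $t=1,\dots,T$:
>
> 1. Starting from zero terminal values, compute for $h<H$
> $$W_h(s,a)=\frac{n_0+\sum_{s'}n_h(s'|s,a)\max_{a'}W_{h+1}(s',a')}{n_0+n_h(s,a)}.$$
> 2. Play one episode with a policy $\pi^t$ that is greedy for $W$, and update the counts.
>
> **Output:** a Markovian maximizer $\hat\pi$ of $\mathcal H(\hat x^\pi)$, where $\hat x^\pi$ is $x^\pi$ computed in $\hat p$.

**Theorem 3.2.** *Let $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for both MTEE and MVEE, the output of RF-Exit-Ent satisfies*
$$\mathrm{gap}(\hat\pi)\le 45000\,\frac{H^3S^2AL^4}{T}.$$
*In particular, the algorithm is $(\varepsilon,\delta)$-PAC with $T=\widetilde{\mathcal O}(H^3S^2A/\varepsilon)$ episodes.*

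**Space and time complexity.** Exploration takes $\mathcal O(HS^2A)$ space, and the same time per episode. The final planning step is one pass of soft value iteration for MTEE. For MVEE it is one concave program in $HSA$ variables, which we assume is solved exactly.

**Comparison with RF-Explore-Ent.** The algorithm of Tiapkin et al. (2023) has the same planning phase for MTEE. To explore, it runs EULER for $N_0$ episodes per state and step, and then draws $N$ trajectories from a mixture of the resulting policies. Our argument also covers this algorithm, given the published coverage property of that mixture (Appendix C).

**Corollary 3.3.** *Let $\varepsilon,\delta\in(0,1)$ and $\Lambda=\log(3SAH/(\varepsilon\delta))$. There is an absolute constant $C$ such that RF-Explore-Ent is $(\varepsilon,\delta)$-PAC for MTEE whenever*
$$N_0\ge CH^7S^3A\Lambda^5/\varepsilon\qquad\text{and}\qquad N\ge CH^4S^3A\Lambda^3/\varepsilon.$$
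*Thus $SHN_0+N=\widetilde{\mathcal O}(H^8S^4A/\varepsilon)$ episodes suffice.*

**Remark 3.4 (Regularized MDPs).** The data collected by Algorithm 1 also solve regularized MDPs with a general strongly convex regularizer, for all rewards at once. For entropy regularization with $\lambda\le1$ and rewards in $[0,1]$, the rate is $\widetilde{\mathcal O}(H^4S^2A/(\lambda\varepsilon))$; see Appendix D.

### 3.1 Proof of Theorem 3.2

The two phases interact only through $\max_\pi D(q^\pi,\hat q^\pi)$. The following propositions are proved in Appendices A and B.

**Proposition 3.5 (Planning).** *Let $0<\eta\le1$, and let $\hat p$ be any model with $D(q^\pi,\hat q^\pi)\le\eta$ for all $\pi$. For either objective, a Markovian maximizer $\hat\pi$ in $\hat p$ satisfies*
$$\mathrm{gap}(\hat\pi)\le46\,H^2\eta\,\log^2(eHSA/\eta).$$

A product of two small differences drives this bound. Up to terms of order $\eta$, the gap is controlled by $\sum_m|\pi^\star(m)-\hat\pi(m)|\,|p(m)-\hat p(m)|$. The first factor has size $\sqrt{\mathrm{gap}}$ and the second has size $\sqrt\eta$.

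**Proposition 3.6 (Exploration).** *With probability at least $1-\delta$, the final model of Algorithm 1 satisfies $D(q^\pi,\hat q^\pi)\le972\,HS^2AL^2/T$ for all $\pi$.*

To deduce the theorem, take $\eta=972\,HS^2AL^2/T$. If $\eta\le1$, then $\log(eHSA/\eta)\le L$, and the propositions give $\mathrm{gap}(\hat\pi)\le46H^2L^2\eta$. If $\eta>1$, the same bound holds because every gap is at most $H\log(SA)$. Finally, $46\cdot972\le45000$. ∎

## 4 Conclusion

Both entropies can be maximized at rate $1/\varepsilon$ by learning the trajectory laws in Hellinger distance and planning in the learned model. Two questions remain.

**Optimal rates.** We prove no lower bound. One factor of $S$ comes from learning every transition distribution in full, which may be unnecessary for a single objective.

**Larger models.** Proposition 3.5 does not depend on how $\hat p$ was obtained, and it depends on $S$ and $A$ only logarithmically. It would be interesting to combine it with exploration methods for structured models.

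## References

- Birgé, L. and Massart, P. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
- Bonnans, J. F. and Shapiro, A. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
- Brafman, R. I. and Tennenholtz, M. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- Dann, C., Lattimore, T., and Brunskill, E. Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Hazan, E., Kakade, S., Singh, K., and Van Soest, A. Provably efficient maximum entropy exploration. *ICML*, 2019.
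- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. *ICML*, 2020. arXiv:2002.02794.
- Liu, A. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
- Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- Szita, I. and Lőrincz, A. The many faces of optimism: a unifying approach. *ICML*, 2008.
- Tiapkin, D., Belomestny, D., Calandriello, D., Moulines, É., Munos, R., Naumov, A., Perrault, P., Tang, Y., Valko, M., and Ménard, P. Fast rates for maximum entropy exploration. *ICML*, 2023. arXiv:2303.08059.
- Tiapkin, D., et al. Demonstration-regularized RL. *ICLR*, 2024. arXiv:2310.17303.
- Topsøe, F. Information-theoretical optimization techniques. *Kybernetika*, 1979.
- Zanette, A. and Brunskill, E. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.
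- Zhang, M. B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- Zhao, H., Ye, C., Xiong, W., Gu, Q., and Zhang, T. Logarithmic regret for online KL-regularized reinforcement learning. *ICML*, 2025. arXiv:2502.07460.

# Appendix

## A Proofs for the Planning Phase

### A.1 Entropy Properties

Both lemmas are classical. For comparisons like the first, see Birgé & Massart (1998). The second is the Pythagorean inequality of Csiszár (1975) and Topsøe (1979).

**Lemma A.1.** *We have $D(x,y)\le\mathrm{KL}(x,y)$. If $\ell\ge0$ and $x_i\le e^\ell y_i$ for all $i$, then also $\mathrm{KL}(x,y)\le(\ell+2)D(x,y)$.*

*Proof.* Coordinates with $y_i=0$ are immediate. Otherwise write $x_i=u^2y_i$. The two summands are then $y_i(u-1)^2$ and $y_if(u)$, where $f(u)=2u^2\log u-u^2+1$. The first claim follows from $u\log u\ge u-1$. The second is Taylor's formula, since $f(1)=f'(1)=0$ and $f''(u)=4+4\log u\le2(\ell+2)$ on $(0,e^{\ell/2}]$. ∎

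**Lemma A.2.** *Let $z$ maximize $\mathcal H$ over a convex set of nonnegative vectors of equal total mass. Then every $x$ in the set satisfies*
$$\langle x,\log(1/z)\rangle\le\mathcal H(z),\qquad\text{that is,}\qquad \mathrm{KL}(x,z)\le\mathcal H(z)-\mathcal H(x).$$

*Proof.* Put $z_t=(1-t)z+tx$ for $0<t<1$. Since $\mathrm{KL}(z,z_t)\ge0$,
$$\mathcal H(z)\ge\mathcal H(z_t)\ge(1-t)\mathcal H(z)+t\,\langle x,\log(1/z_t)\rangle .$$
Hence $\langle x,\log(1/z_t)\rangle\le\mathcal H(z)$. Let $t\to0$. ∎

### A.2 Proof of Proposition 3.5

The proof plays quadratic growth against a perturbation, a standard scheme in optimization (Bonnans & Shapiro, 2000). The chain-rule inequality in Step 1 appears in Tiapkin et al. (2023, Appendix F). Smoothing the logarithm, as in Step 2, goes back to Hazan et al. (2019).

Write $g=\mathrm{gap}(\hat\pi)$. Let $K$ be the total mass of $x^\pi$ and $M$ its number of coordinates. For MTEE, $K=1$ and $M\le(SA)^H$. For MVEE, $K=H$ and $M=HSA$. Set
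$$\sigma=\frac{\eta}{eM},\qquad\ell=\log\frac1\sigma\ge1,\qquad B=K\ell .$$
In both cases $1\le B\le H\log(eHSA/\eta)$, so it suffices to show that $g\le46B^2\eta$.

**Step 1: the gap controls the distance between the policies.** We claim that
$$D(q^{\hat\pi},q^{\pi^\star})\le\mathrm{KL}(q^{\hat\pi},q^{\pi^\star})\le\mathrm{KL}(x^{\hat\pi},x^{\pi^\star})\le g.\tag{2}$$
The outer inequalities are Lemmas A.1 and A.2. The middle one is an equality for MTEE. For MVEE, both policies are Markovian, so the chain rule gives
$$\mathrm{KL}(q^{\hat\pi},q^{\pi^\star})=\sum_h\mathbb E_{\hat\pi}\,\mathrm{KL}\big(\hat\pi_h(\cdot|s_h),\pi^\star_h(\cdot|s_h)\big)\le\sum_h\mathrm{KL}(d_h^{\hat\pi},d_h^{\pi^\star}).$$

**Step 2: linearize at the empirical optimum.** Define, coordinatewise, $y=\hat x^{\hat\pi}+\sigma$ and $r=\log(1/y)$. Then $|r|\le\ell$, and every $x$ of mass $K$ satisfies
$$\mathcal H(x)=\langle x,r\rangle+M\sigma-\mathrm{KL}(x,y).\tag{3}$$
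Applying (3) to $x^{\pi^\star}$ and $x^{\hat\pi}$ gives
$$g\le\langle x^{\pi^\star}-x^{\hat\pi},r\rangle+\mathrm{KL}(x^{\hat\pi},y).$$
Data processing gives $D(x^{\hat\pi},\hat x^{\hat\pi})\le K\eta$, and clearly $D(\hat x^{\hat\pi},y)\le M\sigma\le\eta$. By Lemma A.1 and $(a+b)^2\le2a^2+2b^2$,
$$\mathrm{KL}(x^{\hat\pi},y)\le(\ell+2)(2K\eta+2\eta)\le12B\eta .$$
Lemma A.2 in the model $\hat p$, followed by (3), gives
$$\langle\hat x^{\pi^\star},r\rangle\le\langle\hat x^{\pi^\star},\log(1/\hat x^{\hat\pi})\rangle\le\mathcal H(\hat x^{\hat\pi})\le\langle\hat x^{\hat\pi},r\rangle+\eta .$$
Combining the last three displays,
$$g\le\big\langle (x^{\pi^\star}-x^{\hat\pi})-(\hat x^{\pi^\star}-\hat x^{\hat\pi}),\,r\big\rangle+13B\eta .$$
Put $R(m)=r(m)$ for MTEE and $R(m)=\sum_hr_h(s_h,a_h)$ for MVEE. Then $|R|\le B$ and $\langle x^\pi,r\rangle=\sum_m\pi(m)p(m)R(m)$, and likewise in $\hat p$. Therefore
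$$g\le B\sum_m|\pi^\star(m)-\hat\pi(m)|\,|p(m)-\hat p(m)|+13B\eta.\tag{4}$$

**Step 3: Cauchy–Schwarz.** Omit the argument $m$ and put $\Delta=|\sqrt p-\sqrt{\hat p}|$. The hypothesis says that $\sum\pi\Delta^2\le\eta$ for every policy $\pi$. Inequality (2) says that $\sum p\,(\sqrt{\pi^\star}-\sqrt{\hat\pi})^2\le g$. Since $|p-\hat p|\le2\sqrt p\,\Delta+\Delta^2$,
$$\begin{aligned}\sum|\pi^\star-\hat\pi|\,|p-\hat p|&\le2\sum\Big(\sqrt p\,\big|\sqrt{\pi^\star}-\sqrt{\hat\pi}\big|\Big)\Big(\big(\sqrt{\pi^\star}+\sqrt{\hat\pi}\big)\Delta\Big)+\sum(\pi^\star+\hat\pi)\Delta^2\\&\le4\sqrt{g\eta}+2\eta .\end{aligned}$$
Inserting this in (4) gives $g\le4B\sqrt{g\eta}+15B\eta\le g/2+23B^2\eta$, as required. ∎

## B Proofs for the Exploration Phase

### B.1 Exit Probabilities

Given the counts, put
$$b_h(s,a)=\frac{n_0}{n_0+n_h(s,a)},\qquad w(m)=\prod_{h<H}\big(1-b_h(s_h,a_h)\big).$$
Modify a model so that, after $(s_h,a_h)$, the process exits with probability $b_h(s_h,a_h)$ and otherwise makes its usual transition. The probabilities that $\pi$ exits in the modified true and empirical models are
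$$U^\pi=\sum_m q^\pi(m)\big(1-w(m)\big),\qquad\hat U^\pi=\sum_m\hat q^\pi(m)\big(1-w(m)\big).$$
Write $U^\star=\max_\pi U^\pi$. The recursion in Algorithm 1 is the dynamic program that maximizes $\hat U^\pi$.

The next lemma is a change of measure in Hellinger distance, a device used for instance by Foster et al. (2021) and Zhang (2026). Here the divergence between the two modified models is bounded by the very probability that we want to compare.

**Lemma B.1.** *Suppose that every visited triple $(h,s,a)$ with $h<H$ satisfies*
$$n_h(s,a)\,\mathrm{KL}\big(\hat p_h(\cdot|s,a),p_h(\cdot|s,a)\big)\le n_0/4.\tag{5}$$
*Then, for every policy $\pi$,*
$$\tfrac14\hat U^\pi\le U^\pi\le\tfrac94\hat U^\pi\qquad\text{and}\qquad D(q^\pi,\hat q^\pi)\le6U^\pi .$$

*Proof.* At a visited triple, the divergence of the modified empirical transition from the modified true one is $(1-b_h)\mathrm{KL}(\hat p_h,p_h)\le b_h/4$, by (5). At an unvisited triple it is zero, since both processes exit.

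In the modified empirical model, the expected sum of $b_h$ over the steps actually played equals $\hat U^\pi$. By the chain rule, the divergence between the two modified processes is at most $\hat U^\pi/4$. Merge all outcomes that exit into one. Data processing and $D\le\mathrm{KL}$ give
$$\big(\sqrt{U^\pi}-\sqrt{\hat U^\pi}\big)^2+\sum_m w\,\big(\sqrt{q^\pi}-\sqrt{\hat q^\pi}\big)^2\le\hat U^\pi/4 .$$
The first term yields the first claim. Moreover, $\sum_m(1-w)(\sqrt{q^\pi}-\sqrt{\hat q^\pi})^2\le U^\pi+\hat U^\pi$. Hence $D(q^\pi,\hat q^\pi)\le U^\pi+\frac54\hat U^\pi\le6U^\pi$. ∎

### B.2 Proof of Proposition 3.6

**Concentration.** The successive next states observed at a triple $(h,s,a)$ can be drawn in advance as an i.i.d. sequence. Apply (1) with $\beta=n_0/4=2SL$, and take a union bound over triples and sample sizes. Then (5) holds at all times, except with probability at most $HSAT(T+1)^Se^{-2SL}\le\delta/3$.

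We also need a standard bound (compare Dann et al., 2017, Lemma F.4). Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$ given the past. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp\sum_{t\le T}(\bar X_t/2-X_t)\le1$. By Markov's inequality,
$$\sum_{t\le T}\bar X_t\le2\sum_{t\le T}X_t+2L\quad\text{except with probability at most }e^{-L}.\tag{6}$$

**Counting.** Use the subscript $t$ for quantities computed after $t$ episodes, and let $m^t$ be the trajectory of episode $t$. The variable $X_t=1-w_{t-1}(m^t)$ has conditional mean $U_{t-1}^{\pi^t}$. It is at most the sum of the current values $b_h$ along $m^t$. Each visit raises a count by one, so
$$\sum_{t\le T}X_t\le HSA\sum_{n=0}^{T-1}\frac{n_0}{n_0+n}\le HSA\,n_0L=8HS^2AL^2 .$$

**Conclusion.** With probability at least $1-\delta$, both (5) and (6) hold. Each $U_t^\pi$ is nonincreasing in $t$, because the counts only grow. Since $\pi^t$ maximizes $\hat U^\pi_{t-1}$, Lemma B.1 gives
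$$U_T^\star\le U_{t-1}^\star\le\tfrac94\hat U_{t-1}^{\pi^t}\le9U_{t-1}^{\pi^t}.$$
Averaging over $t$ and using (6),
$$U_T^\star\le\frac{9\,(16HS^2AL^2+2L)}{T}\le\frac{162\,HS^2AL^2}{T}.\tag{7}$$
The bound $D(q^\pi,\hat q^\pi)\le6U_T^\star$ from Lemma B.1 finishes the proof. ∎

The proof of Theorem 3.2 is now complete. It does not use the remaining appendices.

## C Sample Complexity of RF-Explore-Ent

RF-Explore-Ent builds $\hat p$ from $N$ independent trajectories of a mixture policy. Let $\mu_h$ be the visitation distributions of that mixture. The only property we need is the following.

**Coverage (Jin et al., 2020, Theorem 3.3).** *There is an absolute constant $c_0$ such that, if*
$$N_0\ge c_0S^2AH^4\log^3\!\big(SAH/(\delta'\varepsilon')\big)/\varepsilon',$$
*then the following holds with probability at least $1-\delta'$. Whenever some policy reaches $s$ at step $h$ with probability at least $\varepsilon'$, we have $d_h^\pi(s,a)\le2SAH\mu_h(s,a)$ for all $a$ and $\pi$.*

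*Proof of Corollary 3.3.* Take $\delta'=\delta/3$, and define $L$, $n_0$ and $b_h$ with $N$ in place of $T$. As before, (5) fails with probability at most $\delta/3$. Condition on the mixture and apply (6) to the indicators of visiting each triple. Except with probability $\delta/3$, all triples satisfy $N\mu_h\le2n_h+2L\le2(n_h+n_0)$, and hence $\mu_hb_h\le2n_0/N$.

The maximum $U^\star$ is attained by a deterministic Markovian policy $\pi$. Split the pairs $(h,s)$ according to whether the coverage bound applies. This gives
$$U^\star\le\sum_{h<H}\sum_s d_h^\pi(s,\pi_h(s))\,b_h(s,\pi_h(s))\le HS\varepsilon'+HS\cdot2SAH\cdot\frac{2n_0}{N}=HS\varepsilon'+\frac{32H^2S^3AL}{N}.$$
Let $\eta=c\,\varepsilon/(H\Lambda)^2$, with an absolute constant $c$ small enough that the bound in Proposition 3.5 is at most $\varepsilon$. Set $\varepsilon'=\eta/(12HS)$. For $C$ large enough, the stated $N_0$ ensures coverage, and the stated $N$ makes the last term at most $\eta/12$. Lemma B.1 then gives $D(q^\pi,\hat q^\pi)\le\eta$ for all $\pi$, and Proposition 3.5 applies. ∎

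**Remark C.1.** Tiapkin et al. (2023) have $\Lambda^3$ in $N_0$ where we have $\Lambda^5$. They quote the coverage theorem with one logarithm, whereas Jin et al. state it with three. With their version, the proof above gives $\Lambda^3$ as well.

## D Fast Rates for Regularized MDPs

We take the setting of Tiapkin et al. (2023, Appendices D and E). Fix $\lambda>0$, $\kappa\ge0$ and known rewards $r_h\in[0,r_{\max}]$. Let $\Phi$ be a continuous function on action distributions, with values in $[-R_\Phi,0]$. Assume that it is $1$-strongly convex for a norm whose dual satisfies $\|\cdot\|_*\le r_A\|\cdot\|_\infty$. At step $h$, a Markovian policy earns
$$r_h(s_h,a_h)+\kappa\,\mathcal H\big(p_h(\cdot|s_h,a_h)\big)-\lambda\Phi\big(\pi_h(\cdot|s_h)\big),$$
where the entropy term is present for $h<H$. This payoff lies in $[0,R_{\max}]$, with $R_{\max}=r_{\max}+\kappa\log S+\lambda R_\Phi$. Let $V_h^\pi$ and $Q_h^\pi$ be the value functions; as usual, $Q_h^\pi$ omits the regularizer at step $h$. Stars denote optimal values.

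**Theorem D.1.** *Explore with Algorithm 1. With probability at least $1-\delta$, for all such objectives simultaneously, the solution $\hat\pi$ of the regularized Bellman equations in $\hat p$ satisfies*
$$V_1^\star(s_1)-V_1^{\hat\pi}(s_1)\le 2\cdot10^4\,\frac{r_A^2R_{\max}^2H^4S^2AL^2}{\lambda T}.$$

*Proof.* Work on the event where (5) and (7) hold. We may assume $S\ge2$, since otherwise $\hat p=p$.

**Policy error.** This step follows Tiapkin et al. (2023). Fix $(h,s)$, and put $z=Q_h^\star(s,\cdot)$, $\hat z=\hat Q_h^\star(s,\cdot)$ and $\hat\nu=\hat\pi_h(\cdot|s)$. By strong convexity and the optimality of $\hat\nu$ for $\hat z$, every action distribution $\nu$ satisfies
$$\langle\nu-\hat\nu,z\rangle-\lambda\Phi(\nu)+\lambda\Phi(\hat\nu)\le\langle\nu-\hat\nu,z-\hat z\rangle-\frac\lambda2\|\nu-\hat\nu\|^2\le\frac{\|z-\hat z\|_*^2}{2\lambda}.$$
Take $\nu=\pi_h^\star(\cdot|s)$ and sum along a trajectory of $\hat\pi$. The Bellman equations give
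$$V_1^\star(s_1)-V_1^{\hat\pi}(s_1)\le\frac{r_A^2}{2\lambda}\sum_h\mathbb E_{\hat\pi}\max_a\,(Q_h^\star-\hat Q_h^\star)^2(s_h,a).\tag{8}$$

**Transition entropies.** Consider $u\mapsto-\sum_iu_i^2\log u_i^2$ on the nonnegative part of the unit ball of $\mathbb R^S$. Since $u_i\log(1/u_i^2)\le u_i\log S+S^{-1/2}$, its gradient has Euclidean norm at most $4+2\log S\le8\log S$. Also, (5) and $D\le2$ give $D(\hat p_h,p_h)\le\frac94b_h$ at every triple. Hence
$$\kappa\,|\mathcal H(\hat p_h)-\mathcal H(p_h)|\le12R_{\max}\sqrt{b_h}.$$

**Value error.** Let $U_h^\star(s,a)$ be the largest exit probability in the true model when starting from $(h,s,a)$. Lemma B.1 applies to this starting point too. So, for any policy, the two laws of the remaining trajectory are within $\sqrt{6U_h^\star}$ in total variation. Along that trajectory each $b_{h'}$ is at most $1-w$, so $\mathbb E\sqrt{b_{h'}}\le\sqrt{U_h^\star}$. Changing first the law and then the payoffs gives
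$$|Q_h^\star-\hat Q_h^\star|\le\max_\pi|Q_h^\pi-\hat Q_h^\pi|\le(\sqrt6+12)HR_{\max}\sqrt{U_h^\star}\le15HR_{\max}\sqrt{U_h^\star}.$$

**Conclusion.** The policy that follows $\hat\pi$ before step $h$ and then maximizes the exit probability exits with probability at least $\mathbb E_{\hat\pi}\max_aU_h^\star(s_h,a)$. This expectation is therefore at most $U^\star$. The right-hand side of (8) is thus at most $225\,r_A^2R_{\max}^2H^3U^\star/(2\lambda)$, and (7) completes the proof. ∎
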